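# $K$-Receiver Wiretap Channel: Logarithmic Encoding Depth and the Role of Artificial Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The secrecy capacity region of the $K$-receiver Gaussian multiple-input multiple-output (MIMO) wiretap channel is achieved by dirty-paper coding, which encodes the $K$ messages one after another. The best order of this chain is known. This paper asks how long the chain has to be. We consider encoders with $d$ stages. Each stage is a linear precoder with artificial noise, and dirty-paper coding is used only between stages. We assume perfect channel knowledge and allow time sharing under an average power constraint. We prove that $\mathrm{poly}(1/\epsilon)\log(2n_t)\log(2\kappa)$ stages achieve a fraction $1-\epsilon$ of the maximum weighted secrecy sum-rate. Here $n_t$ is the number of transmit antennas and $\kappa$ is the ratio of the largest to the smallest positive weight. The bound holds for every channel, power, number of receivers, and number of eavesdropper antennas. Within this class of encoders, a logarithmic dependence on each of $n_t$ and $\kappa$ is necessary. It follows that a single linear precoder with artificial noise achieves a fraction $\Omega(1/\log(2n_t))$ of the secrecy sum capacity. Without artificial noise, this fraction can be arbitrarily close to $1/n_t$. The proof uses the Kadison–Singer paving theorem. It is an existence proof, and its constants are large.

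## I. Introduction

In the *multi-receiver wiretap channel*, one transmitter serves $K$ receivers and hides all of their messages from an outside eavesdropper. It is the broadcast version of Wyner's model [1]. Ekrem and Ulukus [2] found the secrecy capacity region of the Gaussian MIMO case. Their scheme combines stochastic encoding with dirty-paper coding (DPC) [3]. Qi, Vaezi, and Poor [4] studied weighted sum-rate (WSR) maximization for this channel and identified decreasing weight as the optimal encoding order.

Knowing the order removes a search over $K!$ permutations, but it does not shorten the encoder. Each codeword still depends on all earlier codewords, so $K$ dirty-paper encoders run in series. The cost of DPC is the practical objection raised in [4], where the linear alternative of zero-forcing the eavesdropper [5] is found to fall well short of capacity. This leaves a basic question: how much successive encoding does secure broadcasting need?

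Related questions have been studied without secrecy. Jindal and Goldsmith [6] bounded the gain of DPC over time division by $\min\{K,n_t\}$. DPC has been compared with linear precoding at high signal-to-noise ratio (SNR) [7] and with many independently fading users [8]. Precoders that use nonlinear coding for only part of the interference were proposed in [9]–[11]. These works do not bound the number of stages needed to approach the capacity of an arbitrary channel.

An eavesdropper adds a difficulty of its own. A secrecy rate can be an arbitrarily small difference of two large mutual informations. A precoder that preserves 99% of every legitimate rate may therefore preserve none of the secrecy rate.

In this paper, we show that a logarithmic number of stages suffices nevertheless. All results assume perfect channel knowledge and allow time sharing under an average power constraint. The contributions are as follows:

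- We prove that $\mathrm{poly}(1/\epsilon)\log(2n_t)\log(2\kappa)$ stages achieve a fraction $1-\epsilon$ of the optimal WSR, for any $K$ and any eavesdropper (Theorem 1). At bounded SNR, the depth is independent of the numbers of antennas too. Every point of the capacity region is approached in this way, with $\kappa$ replaced by the ratio of its sum-rate to its smallest positive rate (Corollary 1).
- For the sum-rate, we give a companion bound with small constants and an additive loss proportional to the number of eavesdropper antennas (Theorem 2).
- For the encoders considered here, which use Gaussian signaling and treat uncancelled interference as noise, we show that each logarithm is necessary (Theorem 3). For fixed $\epsilon$, the worst-case depth needed for the secrecy sum capacity is thus $\Theta(\log n_t)$.
- We show that artificial noise (AN) [12] improves the worst-case sum-rate guarantee of linear precoding exponentially. The loss factor is $O(\log(2n_t))$ with AN (Corollary 2) and can approach $n_t$ without it (Theorem 4). By contrast, AN is unnecessary for one receiver [13], [14] and for full DPC [2].

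The proof starts from channel enhancement, as developed in [15] and [2]. It uses the paving theorem of Marcus, Spielman, and Srivastava [16], a sampling argument modeled on the barrier method [17], [18], and the maximum-volume principle [19]. The link between these tools and secrecy is the following observation. When suitably filtered outputs of several receivers are *nearly* uncorrelated, a little AN makes them *exactly* uncorrelated. DPC among those receivers can then be dropped at no further cost.

Section II describes the channel and the encoders. Section III states the achievability results, and Section IV constructs the signaling that proves the main theorem. Section V gives the converse results, and Section VI concludes.

*Notation:* $(\cdot)^\dagger$, $|\cdot|$, and $\|\cdot\|$ denote the conjugate transpose, determinant, and spectral norm. The semidefinite order is $\preceq$. Logarithms are natural, $[x]^+=\max\{x,0\}$, and $\log^+x=[\log x]^+$. Random designs and random matrices take finitely many values.

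## II. System Model

### A. $K$-Receiver Wiretap Channel

The transmitter, receiver $k$, and the eavesdropper have $n_t$, $n_k$, and $n_e$ antennas. The outputs are
$$y_k=H_kx+z_k,\qquad y_e=Gx+z_e,$$
with standard complex Gaussian noise vectors. The average input power is at most $P>0$. All messages are jointly secret in the sense of [2].

Let $\mathcal C$ be the secrecy capacity region. For nonzero $w\ge0$, let $C(w)=\max_{R\in\mathcal C}w\cdot R$, and let $\kappa(w)$ be the ratio of the largest to the smallest positive entry of $w$. Thus $C(\mathbf 1)$ is the secrecy sum capacity. Put
$$m=\min\Big\{n_t,\sum_k n_k\Big\},\qquad \gamma=P\max_k\|H_k\|^2,\qquad \beta=\log\big(2+\min\{m,\gamma\}\big).$$
We also write
$$A_k=H_k^\dagger H_k,\qquad f_k(S)=\log|I+H_kSH_k^\dagger|,\qquad f_e(S)=\log|I+GSG^\dagger|.$$

**Proposition 1** ([2, Theorem 4 and Section 6.2], [4, Theorem 1]). *If $w_1\ge\dots\ge w_K>0$, then*
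$$C(w)=\max\sum_{k=1}^Kw_k\big[f_k(S_k)-f_k(S_{k+1})-f_e(S_k)+f_e(S_{k+1})\big],\tag{1}$$
*where $S_k=\sum_{l\ge k}Q_l$ and the maximum is over $Q_k\succeq0$ with $\operatorname{tr}S_1\le P$.*

Receivers of weight zero can be deleted without changing $C(w)$.

### B. Encoders of Depth $d$

The input is a sum of $d$ stages. Stage $j$ contains a Gaussian layer $x_{jk}$ of covariance $Q_{jk}$ for each receiver $k$, together with AN. Each layer is dirty-paper coded against the sum $x_{<j}$ of the earlier stages. All other interference is treated as noise, so the layers of one stage are encoded in parallel.

Formally, a *design of depth $d$* consists of positive semidefinite matrices $T_1,\dots,T_d$ and $Q_{jk}$ such that
$$\sum_kQ_{jk}\preceq T_j-T_{j+1},\qquad T_{d+1}=0.\tag{2}$$
Here $T_j$ is the total covariance of stages $j,\dots,d$, and the slack in (2) is the AN of stage $j$. With $T_{jk}=T_j-\sum_{l\le k}Q_{jl}$, the secrecy rate of a layer is
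$$R_{jk}=\big[f_k(T_j)-f_k(T_j-Q_{jk})\big]-\big[f_e(T_{j,k-1})-f_e(T_{jk})\big].\tag{3}$$
This is the rate given by the stochastic binning scheme of [2] when Costa's auxiliary variable combines $x_{jk}$ with $x_{<j}$ only.

We require $R_{jk}\ge0$. This is no restriction, because a layer of negative rate can be turned into AN by setting $Q_{jk}=0$ and keeping $T_j$. For every other layer, the first bracket of (3) is then unchanged and the second does not increase.

Time sharing is described by a random design with $\mathbb E\operatorname{tr}T_1\le P$. Let $\mathcal R_d$ be the closure of the set of tuples with $0\le R_k\le\mathbb E\sum_jR_{jk}$ for such a design, and let
$$L_d(w)=\max_{R\in\mathcal R_d}w\cdot R.$$

The set $\mathcal R_d$ is convex and lies in $\mathcal C$. To see the inclusion, give each layer its own copy of its receiver, and give each AN term a receiver with channel $G$. Then (3) is at most the fully successive rate of [2]. Proposition 1 gives $\mathcal R_K=\mathcal C$.

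### C. Linear Precoding

The case $d=1$ is linear precoding with AN, and it uses no DPC. We write $L^\circ$ for the best sum-rate when, in addition, AN is forbidden, that is, $T_1=\sum_kQ_{1k}$. Time sharing is still allowed.

## III. Encoding Depth

**Theorem 1.** *There is an absolute constant $c$ such that, for every channel, every nonzero $w\ge0$, and every $0<\epsilon<1$,*
$$d\ge c\,\epsilon^{-32}\,\beta\,\log\big(2\kappa(w)\big)\quad\Longrightarrow\quad L_d(w)\ge(1-\epsilon)\,C(w).$$

The proof is in Section IV. Since $\beta\le\log(2+n_t)$, the depth is bounded independently of $K$, $n_e$, $P$, and the channel matrices. For single-antenna receivers and fixed $\epsilon$ and $\kappa$, it is $O(\log(2K))$ instead of $K$.

**Corollary 1.** *Let $R\in\mathcal C$ be nonzero, and let $\chi=\sum_kR_k/\min\{R_k:R_k>0\}$. Then $(1-\epsilon)R\in\mathcal R_d$ whenever $d\ge c'\epsilon^{-33}\beta\log(2\chi)$, where $c'$ is absolute.*

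*Proof.* By convex separation, it suffices to show that $L_d(w)\ge(1-\epsilon)w\cdot R$ for all $w\ge0$. Since $L_d$ is monotone in $w$, we may assume that $w_k=0$ whenever $R_k=0$, and that $\max_kw_k=1$.

Set to zero all weights below $\epsilon/(2\chi)$. This lowers $w\cdot R$ by at most $\frac\epsilon2\min\{R_k:R_k>0\}\le\frac\epsilon2w\cdot R$. Now apply Theorem 1 with accuracy $\epsilon/2$ and $\kappa\le2\chi/\epsilon$. ∎

**Corollary 2.** *Linear precoding with AN satisfies $L_1(w)\ge C(w)/\big(c''\beta\log(2\kappa(w))\big)$, where $c''$ is absolute.*

*Proof.* Stage $j$ of a design, with total covariance $T_j\preceq T_1$, is itself a design of depth one with the same layer rates. Choosing a stage uniformly at random gives $L_1(w)\ge L_d(w)/d$. Apply Theorem 1 with $\epsilon=1/2$. ∎

When the sum capacity is large compared with $n_e$, a simpler argument gives small constants. It uses the following extension of the uplink–downlink duality of [20].

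**Proposition 2** ([21, Theorem 2]). *Consider finitely many Gaussian downlink signals with unit noise, where link $l$ treats a specified set $\mathcal I_l$ of other links as noise and is free of the rest. In the dual uplink, each channel matrix is replaced by its conjugate transpose, and link $l$ treats the links $\{i:l\in\mathcal I_i\}$ as noise. For any input covariances in either direction, there are covariances in the other direction with no larger total trace and no smaller rate on every link.*

We also need an elementary fact. For $0<\eta\le1/2$, define the *$\eta$-grid* of $\{1,\dots,n\}$ by
$$r_0=0,\qquad r_j=\min\{n,\lfloor(1+\eta)r_{j-1}\rfloor+1\},$$
stopping at $n$. It has at most $\min\{n,\,2+\frac3{2\eta}\log n\}$ positive points. For $a_1\ge\dots\ge a_n\ge0$,
$$\sum_j(r_j-r_{j-1})\,a_{r_j}\ge\frac1{1+\eta}\sum_{r=1}^na_r.\tag{4}$$
By linearity, it suffices to check (4) for $a_r=\mathbf 1\{r\le t\}$. The left side is then the largest grid point not exceeding $t$, which is at least $t/(1+\eta)$.

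**Theorem 2.** *For every channel, every $0<\epsilon<1$, and every $d\ge2+3\epsilon^{-1}\log K$,*
$$L_d(\mathbf 1)\ge(1-\epsilon)\,C(\mathbf 1)-n_e\log(2+2/\epsilon).$$

*Proof.* Put $\eta=\epsilon/2$ and $\Omega=I/P+\eta G^\dagger G/n_e$. Take a maximizer of (1) for $w=\mathbf 1$, and let
$$\tilde S_k=S_k-S_kG^\dagger(I+GS_kG^\dagger)^{-1}GS_k.$$
These matrices decrease with $k$. Since $\tilde S_1\preceq S_1$ and $G\tilde S_1G^\dagger\preceq I$, we have $\operatorname{tr}\Omega\tilde S_1\le1+\eta$.

For a Gaussian input of covariance $S_l$, the sum $f_k(\tilde S_l)+f_e(S_l)$ equals $I(x;y_k,y_e)$ with independent noises. By data processing, $f_k(\tilde S_k)-f_k(\tilde S_{k+1})$ is therefore at least the $k$th bracket in (1).

Apply Proposition 2 to the channels $H_k\Omega^{-1/2}$. We obtain uplink covariances $\hat Q_k$ of total trace at most $1+\eta$ for which the monotone submodular function
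$$F(\mathcal A)=\log\Big|\Omega+\sum_{k\in\mathcal A}H_k^\dagger\hat Q_kH_k\Big|-\log|\Omega|$$
satisfies $F(\{1,\dots,K\})\ge C(\mathbf 1)$.

Order the users uniformly at random. Let $a_r$ be the expected increment of $F$ at position $r$. The $a_r$ are nonnegative and nonincreasing, and their sum is $F(\{1,\dots,K\})$.

Let group $j$ consist of positions $r_{j-1}+1,\dots,r_j$ of the $\eta$-grid. If a user in group $j$ treats the other users of groups $1,\dots,j$ as noise, its expected uplink rate is $a_{r_j}$. By (4), some order gives a sum-rate of at least $C(\mathbf 1)/(1+\eta)$.

Return to the downlink by Proposition 2. We obtain at most $d$ stages without AN, with $\operatorname{tr}\Omega T_1\le1+\eta$. The first brackets in (3) sum to at least $C(\mathbf 1)/(1+\eta)$. The second brackets sum to
$$f_e(T_1)\le n_e\log\big(1+\operatorname{tr}(GT_1G^\dagger)/n_e\big)\le n_e\log(2+1/\eta).$$
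Turn the layers of negative rate into AN. Since $\operatorname{tr}T_1\le(1+\eta)P$, we may use this design for a fraction $1/(1+\eta)$ of the time. The claim follows from $(1+\eta)^{-2}\ge1-\epsilon$. ∎

*Remark 1.* The additive term in Theorem 2 can exceed the entire capacity. Removing it requires a different construction, in which the leakage is accounted for exactly.

## IV. Signaling Design

This section proves Theorem 1. Throughout, $\eta=\epsilon/8$, and implied constants are absolute.

### A. Matched Vectors

The first lemma is the enhancement step of [15], [2], in a form that applies directly to arbitrary channel matrices.

**Lemma 1.** *Let $w_1\ge\dots\ge w_K>0$, and let $(Q_k)$ attain a positive maximum in (1). There are matrices $\Sigma_1\succeq\dots\succeq\Sigma_K\succ0$ with $G\Sigma_kG^\dagger\prec I$, and with $\Sigma_k=\Sigma_{k+1}$ whenever $w_k=w_{k+1}$, such that*
$$f_k(S_k)-f_k(S_{k+1})=\log|S_k+\Sigma_k|-\log|S_{k+1}+\Sigma_k|.\tag{5}$$
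*Moreover, $W_k=(S_{k+1}+\Sigma_k)^{-1}-(S_k+\Sigma_k)^{-1}$ satisfies*
$$A_k\Sigma_kW_k=W_k,\qquad\operatorname{tr}\Sigma_kW_k\le\operatorname{tr}A_kQ_k.\tag{6}$$

*Proof.* See the Appendix. ∎

Fix any $\Sigma\succ0$ with $G\Sigma G^\dagger\prec I$. A nonzero vector $v$ is *matched* to receiver $k$ if $A_k\Sigma v=v$. We represent a covariance $T\succeq0$ by the matrix $X=(T+\Sigma)^{-1}\preceq\Sigma^{-1}$, and define
$$B=G^\dagger(I-G\Sigma G^\dagger)^{-1}G,\qquad\psi(X)=\log|X+B|.$$
Sylvester's determinant identity gives
$$f_e(X^{-1}-\Sigma)=\psi(X)-\log|X|+\log|I-G\Sigma G^\dagger|.\tag{7}$$

A *class* is a maximal set $\{a,\dots,b\}$ of receivers of equal weight. Within a class, $\Sigma$ denotes the common matrix of Lemma 1, and "matched" means matched to a receiver of the class. Put
$$N=(S_a+\Sigma)^{-1},\qquad W=\sum_{k=a}^bW_k=(S_{b+1}+\Sigma)^{-1}-N.$$

By (6), $W$ is a sum of matrices $vv^\dagger$ with $v$ matched. All matched vectors lie in $\sum_k\operatorname{range}A_k$, a space of dimension at most $m$. By Carathéodory's theorem for cones, $W=UU^\dagger$ for a matrix $U$ with at most $m^2$ columns, all matched.

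Let $\lambda_1\ge\dots\ge\lambda_m\ge0$ be the $m$ largest eigenvalues of $(N+B)^{-1}W$, and set
$$\Psi(p)=\psi(N+pW)-\psi(N)=\sum_{r=1}^m\log(1+p\lambda_r).$$
By (5) and (7), the brackets of the class in (1) sum to $\Psi(1)$.

If $v$ is matched to receiver $k$, then $v=H_k^\dagger y$ with $y=H_k\Sigma v$ and $\|y\|^2=v^\dagger\Sigma v$. Hence $v^\dagger S_av\le\gamma\,v^\dagger\Sigma v$. Together with (6), this gives
$$\lambda_1\le\operatorname{tr}\big[(S_a+\Sigma)W\big]\le(1+\gamma)\operatorname{tr}\Sigma W\le(1+\gamma)^2.\tag{8}$$

### B. Stages That Need No Internal DPC

A *step* is a pair $(X,X')$ with
$$0\prec X\preceq X'=X+VV^\dagger\preceq\Sigma^{-1},$$
where the columns of $V$ are matched and $V^\dagger X^{-1}V$ is diagonal. Its *value* is $\psi(X')-\psi(X)$.

**Lemma 2.** *For every step, there is a stage with $T_j=X^{-1}-\Sigma$ and $T_j-\sum_kQ_{jk}=X'^{-1}-\Sigma$. Its layer rates are nonnegative, and their sum is at least the value of the step.*

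*Proof.* Assign each column of $V$ to one receiver to which it is matched, and let $V_k$ collect the columns of receiver $k$. Define
$$\Gamma_k=V_k^\dagger X^{-1}V_k,\qquad Q_{jk}=X^{-1}V_k(I+\Gamma_k)^{-1}V_k^\dagger X^{-1},\qquad X_k=X+\sum_{l\le k}V_lV_l^\dagger.$$
Since $V^\dagger X^{-1}V$ is diagonal, the Woodbury and determinant identities give $T_{jk}=X_k^{-1}-\Sigma$ and $|X_k|=|X_{k-1}|\,|I+\Gamma_k|$.

Receiver $k$ applies the filter $V_k^\dagger\Sigma H_k^\dagger$. Because its columns are matched, the filter output is $V_k^\dagger x$ plus noise of covariance $V_k^\dagger\Sigma V_k$. Given the earlier stages, this output has covariance $\Gamma_k$. Given also $x_{jk}$, it has covariance $\Gamma_k(I+\Gamma_k)^{-1}$.

By data processing, the first bracket of (3) is at least $\log|I+\Gamma_k|$. By (7), the second bracket equals $\log|I+\Gamma_k|-\psi(X_k)+\psi(X_{k-1})$. Hence
$$R_{jk}\ge\psi(X_k)-\psi(X_{k-1})\ge0,$$
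and these bounds telescope. ∎

A *path in $[X,X'']$* is a sequence of steps with
$$X\preceq X_1\preceq X_1'\preceq X_2\preceq X_2'\preceq\dots\preceq X''.$$
Its length is the number of steps, and its value is the sum of their values. By Lemma 2, a path gives consecutive stages satisfying (2). The gaps between steps are filled with AN.

We choose the AN through the following identity. If $V$ has independent columns, $Z$ is Hermitian, and both $X$ and $X+VZV^\dagger$ are positive definite, then
$$\big(V^\dagger(X+VZV^\dagger)^{-1}V\big)^{-1}=\big(V^\dagger X^{-1}V\big)^{-1}+Z.\tag{9}$$
This follows from $(X+VZV^\dagger)X^{-1}V=V(I+ZV^\dagger X^{-1}V)$.

**Proposition 3** (Paving [16, Theorem 6.1]). *Let $0<\zeta<1$, and let $M$ be a Hermitian matrix with zero diagonal. Its index set can be partitioned into at most $\lceil6/\zeta\rceil^4$ blocks whose principal submatrices have norm at most $\zeta\|M\|$.*

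The next lemma serves any number of streams in boundedly many stages, provided that no stream is too weak.

**Lemma 3.** *Let $0<\delta<1$ and $\Delta=\sum_iv_iv_i^\dagger\prec X\preceq\Sigma^{-1}$, where each $v_i$ is matched and $v_i^\dagger X^{-1}v_i\ge\delta$. There is a path in $[X-\Delta,X]$ of length $O\big((\eta\delta^2)^{-4}\log(1/\eta)\big)$ and value at least*
$$(1-\eta)^2\operatorname{tr}\big[\Delta(X+B)^{-1}\big].$$

*Proof.* Give index $i$ the mass $\omega_i=v_i^\dagger(X+B)^{-1}v_i$. Put $\zeta=\eta\delta^2/4$ and $\rho=\lceil6/\zeta\rceil^4$. We serve the indices in rounds.

Let $\mathcal I$ be the set of indices not yet served, and let $\hat X=X-\sum_{i\notin\mathcal I}v_iv_i^\dagger$. The Gram matrix $(v_i^\dagger\hat X^{-1}v_l)_{i,l\in\mathcal I}$ lies between $0$ and $I$, and its diagonal entries are at least $\delta$. Its off-diagonal part therefore has norm at most one.

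Apply Proposition 3 and choose a block carrying at least $1/\rho$ of the mass of $\mathcal I$. Let $V$ hold its vectors, let $\Gamma=V^\dagger\hat X^{-1}V$, and let $\Gamma_0$ be the diagonal part of $\Gamma$. Then $\Gamma\succeq(\delta/2)I$ and
$$\|\Gamma^{-1}-\Gamma_0^{-1}\|\le2\zeta/\delta^2=\eta/2.$$
Thus $Z=\Gamma^{-1}-\Gamma_0^{-1}+(\eta/2)I$ satisfies $0\preceq Z\preceq\eta I$. Set
$$X_1'=\hat X-VZV^\dagger,\qquad X_1=X_1'-(1-\eta)VV^\dagger\succeq\hat X-VV^\dagger\succ0.$$

By (9), $(V^\dagger X_1^{-1}V)^{-1}=\Gamma_0^{-1}-(1-\eta/2)I$, which is diagonal. So $(X_1,X_1')$ is a step in $[\hat X-VV^\dagger,\hat X]$. By concavity of $\psi$, its value is at least $\operatorname{tr}[(X_1'-X_1)(X_1'+B)^{-1}]$. Since $X_1'\preceq X$, this is at least $1-\eta$ times the mass of the block.

Mark the block as served and repeat. After $\lceil\rho\log(1/\eta)\rceil$ rounds, at most a fraction $\eta$ of the mass remains. ∎

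Very large eigenvalues $\lambda_r$ need separate treatment, since otherwise the depth would grow with the SNR.

**Lemma 4.** *Fix a class. Let $p>0$, $0\prec X\preceq2N$, and $X+\frac p2W\preceq\Sigma^{-1}$. Put*
$$a_r=\log^+\frac{p\lambda_r}{16m^4}.$$
*There is a path in $[X,X+\frac p2W]$ of length $O(\eta^{-1}\log(2m))$ and value at least $(1-\eta)\sum_ra_r$. The path is empty if $a_1=0$.*

*Proof.* Put $\theta=p/(4m)$ and use the $\eta$-grid of $\{1,\dots,m\}$. We make one step for each $j$ with $a_{r_j}>0$, in increasing order of $j$. Before step $j$, the current point $\hat X$ will equal $X$ plus a positive semidefinite matrix of rank at most $r_{j-1}$.

Let $s=r_j-r_{j-1}$. We have $(X+B)^{-1}\succeq\frac12(N+B)^{-1}$, and $(\hat X+B)^{-1}$ differs from $(X+B)^{-1}$ by a matrix of rank at most $r_{j-1}$. By Weyl's inequality, the $s$th largest eigenvalue of $U^\dagger(\hat X+B)^{-1}U$ is at least $\lambda_{r_j}/2$. This matrix therefore dominates $\frac12\lambda_{r_j}O^\dagger O$ for some $O$ with $s$ orthonormal rows.

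Choose an $s\times s$ submatrix $O_0$ of $O$ whose determinant has the largest modulus. By Cramer's rule, all entries of $O_0^{-1}O$ have modulus at most one. Hence $\|O_0^{-1}\|^2=\|O_0^{-1}O\|^2\le m^3$. The corresponding columns $V$ of $U$ satisfy
$$\Gamma:=V^\dagger\hat X^{-1}V\ \succeq\ \Gamma_B:=V^\dagger(\hat X+B)^{-1}V\ \succeq\ \sigma I,\qquad\sigma=\frac{\lambda_{r_j}}{2m^3}.$$

Let $Z=\sigma^{-1}I-\Gamma^{-1}$, so that $0\preceq Z\preceq\sigma^{-1}I$. Set $X_1=\hat X+VZV^\dagger$ and $X_1'=X_1+\theta VV^\dagger$. By (9), $V^\dagger X_1^{-1}V=\sigma I$. Applying (9) to $\hat X+B$ gives
$$\psi(X_1')-\psi(X_1)=\log\big|I+\theta(\Gamma_B^{-1}+Z)^{-1}\big|\ge s\log\frac{\theta\sigma}2=s\,a_{r_j}.$$

Since $a_{r_j}>0$, we have $\sigma^{-1}<\theta$. Thus $X_1'-\hat X\preceq2\theta W$, and this difference has rank $s$. Continue from $X_1'$. There are at most $m$ steps, so the path stays in $[X,X+\frac p2W]$. The bound on its value follows from (4). ∎

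### C. Concentrating Weak Streams by Time Sharing

An optimal DPC solution may contain many very weak streams, to which Lemma 3 does not apply. We replace them by occasional streams of a fixed strength. The following invariant controls the resulting interference and power.

Put $\tau=\eta^2/2$. A random matrix $X$ *tracks* a deterministic $\bar X\succ0$ if its *slack* $Y=X-(1-\tau)\bar X$ satisfies
$$0\prec Y\preceq\eta\bar X\ \text{ always},\qquad\mathbb E\,Y^{-1}\preceq(\tau\bar X)^{-1}.\tag{10}$$
In particular, $\bar X$ tracks itself.

**Lemma 5.**

*(a) If $X$ tracks $\bar X$, then $X\preceq(1+\eta)\bar X$ and $\mathbb EX^{-1}\preceq\bar X^{-1}$.*

*(b) If $X$ tracks $\bar X$ and $\Xi\succeq0$ is deterministic, then $(X^{-1}+\Xi)^{-1}$ tracks $(\bar X^{-1}+\Xi)^{-1}$.*

*(c) Let $X$ track $\bar X+D$ with slack $Y$, where $\bar X\succ0$ and $D\succeq0$ are deterministic. Suppose that a random $\Delta\succeq0$ satisfies*
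$$Y_+:=Y+(1-\tau)D-\Delta\succ0,\qquad\mathbb E\,Y_+^{-1}\preceq\mathbb E\,Y^{-1}.\tag{11}$$
*Then some $X'\preceq X-\Delta$ tracks $\bar X$.*

*Proof.* (a) The first claim is immediate. For the second, operator convexity of the inverse gives $X^{-1}\preceq(1-\tau)\bar X^{-1}+\tau^2Y^{-1}$. Now take expectations.

(b) The map $h(X)=(X^{-1}+\Xi)^{-1}$ is monotone and concave in the semidefinite order. Hence the new slack $Y'$ satisfies $Y'\succeq\tau h(Y/\tau)\succ0$, that is, $Y'^{-1}\preceq Y^{-1}+\Xi/\tau$. This gives the expectation bound. Next, $X\preceq\alpha\bar X$ with $\alpha=1-\tau+\eta\ge1$, so $h(X)\preceq h(\alpha\bar X)\preceq\alpha h(\bar X)$. This gives $Y'\preceq\eta h(\bar X)$.

(c) We have $X-\Delta=(1-\tau)\bar X+Y_+$. Define $X'=(1-\tau)\bar X+Y'$ by
$$Y'^{-1}=Y_+^{-1}+\tau^{-1}\big[\bar X^{-1}-(\bar X+D)^{-1}\big].$$
Then $0\prec Y'\preceq Y_+$ and $\mathbb E\,Y'^{-1}\preceq(\tau\bar X)^{-1}$.

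It remains to show that $Y'\preceq\eta\bar X$. Use $Y_+\preceq\eta\bar X+(1+\eta)D$, and apply a congruence that makes $\bar X=I$ and $D$ diagonal. The claim then follows from the scalar inequality
$$\frac1\eta-\frac1{\eta+(1+\eta)s}=\frac{(1+\eta)s}{\eta\,(\eta+(1+\eta)s)}\le\frac{s}{\tau(1+s)},\qquad s\ge0.\qquad∎$$

**Lemma 6.** *Let $X$ track $\bar X+D$ as in Lemma 5(c), where $D$ is a sum of matrices $vv^\dagger$ with $v$ matched. There is a random $\Delta$ satisfying (11) and $\mathbb E\Delta\succeq(1-\eta)^2D$. It is a sum of matrices $vv^\dagger$ with $v$ matched and $v^\dagger(\bar X+D)^{-1}v=\tau\eta$.*

*Proof.* By rescaling and repeating vectors, write $(1-\tau)D$ as a finite sum $\sum_it_iv_iv_i^\dagger$ with $0<t_i\le1$ and $v_i^\dagger(\bar X+D)^{-1}v_i=\tau\eta$.

Start from $Y_0=Y$. At time $i$, let $\ell_i=v_i^\dagger Y_{i-1}^{-1}v_i$. Draw $\xi_i\in\{0,1\}$, equal to one with conditional probability $t_i[1-\ell_i]^+$, and set
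$$Y_i=Y_{i-1}+(t_i-\xi_i)v_iv_i^\dagger.$$
Since $\xi_i=1$ only when $\ell_i<1$, every $Y_i$ is positive definite. The Sherman–Morrison formula gives
$$Y_i^{-1}=Y_{i-1}^{-1}-\frac{t_i-\xi_i}{1+(t_i-\xi_i)\ell_i}\,Y_{i-1}^{-1}v_iv_i^\dagger Y_{i-1}^{-1}.$$

The scalar fraction has nonnegative conditional mean. This is clear if $\ell_i\ge1$. If $\ell_i<1$, the mean would be exactly zero if $\xi_i=1$ had probability $t_i(1-\ell_i+t_i\ell_i)$, and our probability is smaller.

Therefore $\mathbb E\,Y_i^{-1}\preceq\mathbb E\,Y^{-1}$ for all $i$. By (10), $\mathbb E\ell_i\le\eta$, and so $\mathbb E\xi_i\ge(1-\eta)t_i$. The matrix $\Delta=\sum_i\xi_iv_iv_i^\dagger$ has the required properties, because $\tau\le\eta$. ∎

### D. Proof of Theorem 1

Delete the receivers of weight zero. Round the other weights down to integer powers of $1+\eta$, obtaining $\hat w$, and sort them. There are $O(\eta^{-1}\log(2\kappa(w)))$ classes. We may assume that $C(\hat w)>0$, and we apply Lemma 1 to $\hat w$.

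We build a random design backwards, from the last class to the first. Let $T\succeq0$ be the total covariance placed so far, including AN, and let $X=(T+\Sigma)^{-1}$. We maintain the following invariant: $X$ tracks $N+W$ when we enter a class, and it tracks $N$ when we leave.

Initially $T=0$ and $X=\Sigma_K^{-1}=N+W$. When we pass to the preceding class, $\Sigma$ increases, so Lemma 5(b) carries the invariant across. After the first class is completed, Lemma 5(a) gives $\mathbb ET\preceq S_1$. The power constraint therefore holds.

It remains to treat one class. Define
$$\Lambda=\min\big\{(1+\gamma)^2,\ (1+16m^4)^{1/\eta}\big\},\qquad p_j=(1+\eta)^{-j}.$$
Let $j_*$ be the least index with $p_{j_*}\le\eta/(1+\Lambda)$. Then $j_*=O(\eta^{-2}\beta)$.

*The intervals $[p_j,p_{j-1}]$.* Let $1\le j\le j_*$, and suppose that $X$ tracks $N+p_{j-1}W$. Apply Lemma 6 with $\bar X=N+p_jW$ and $D=(p_{j-1}-p_j)W$.

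By (11), $\Delta\prec X$. By Lemma 5(a), each sampled vector has $v^\dagger X^{-1}v\ge\eta^3/4$. For every realization, Lemma 3 gives a path in $[X-\Delta,X]$ of length $O(\eta^{-29})$. Its expected value is at least
$$\frac{(1-\eta)^2}{1+\eta}\operatorname{tr}\big[(\mathbb E\Delta)(N+p_{j-1}W+B)^{-1}\big]\ \ge\ (1-\eta)^5(p_{j-1}-p_j)\,\Psi'(p_{j-1}).$$
Now $\Psi'(p_{j-1})\ge\Psi'(p_j)/(1+\eta)$, and $\Psi$ is concave. So the expected value is at least
$$(1-\eta)^6\big[\Psi(p_{j-1})-\Psi(p_j)\big].\tag{12}$$
Lemma 5(c) supplies the next state $X'\preceq X-\Delta$, which tracks $N+p_jW$.

*The interval $[0,p]$, where $p=p_{j_*}$.* Apply Lemma 5(c) with $\bar X=N$, $D=pW$, and $\Delta=(1-\tau)D$. We obtain a state $X'$ that tracks $N$, with $X'\preceq2N$ and $X'+\frac p2W\preceq X$. Lemma 4 gives a path in $[X',X]$ of value at least $(1-\eta)\sum_ra_r$.

If $\Lambda=(1+\gamma)^2$, then $a_1=0$ by (8), and this path is empty. Otherwise $m\le\gamma$, and its length is $O(\eta^{-1}\beta)$.

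We claim that, for every $r$,
$$\log(1+p\lambda_r)-a_r\le\eta\log(1+\lambda_r).\tag{13}$$
If $\lambda_r\le\Lambda$, the left side is at most $p\lambda_r\le\eta\lambda_r/(1+\lambda_r)$, which suffices. If $\lambda_r>\Lambda$, then $\Lambda=(1+16m^4)^{1/\eta}$ by (8). The left side is then at most $\log(1+16m^4)=\eta\log\Lambda$, which again suffices.

Summing (12) over $j$ and (13) over $r$ shows that the class receives an expected sum-rate of at least
$$(1-\eta)^6\Big[\Psi(1)-\Psi(p)+\sum_ra_r\Big]\ge(1-\eta)^7\,\Psi(1).$$
It uses $O(\eta^{-31}\beta)$ stages in every realization.

The total depth is therefore $O(\eta^{-32}\beta\log(2\kappa(w)))$. For any $d$ at least this large,
$$L_d(w)\ge L_d(\hat w)\ge(1-\eta)^7C(\hat w)\ge(1-\eta)^8C(w)\ge(1-\epsilon)C(w).\qquad∎$$

## V. Converse Results

This section uses three examples to show that both logarithms are needed, and that linear precoding needs AN. The statements concern the encoders of Section II.

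**Theorem 3.** *Let $0<\epsilon<1$.*

*(a) Suppose that $L_d(\mathbf 1)\ge(1-\epsilon)C(\mathbf 1)$ for all channels with $m$ transmit antennas and $m$ single-antenna receivers. Then $d\ge(1-\epsilon)\log m$. If also $\epsilon\le1/4$ and $m\ge e^{1/\epsilon}$, then $d\ge(\log m)/(8\epsilon)$.*

*(b) Let $\kappa$ be a power of two. Suppose that $L_d(w)\ge(1-\epsilon)C(w)$ for all single-antenna channels and all $w$ with $\kappa(w)\le\kappa$. Then $d\ge\frac12(1-\epsilon)\log_2(2\kappa)$.*

**Example 1 (proof of (a)).** Take $G=0$ and $P=1$. Let the $r$th entry of the row vector $H_k$ be $e^{t/(2r)}/(k+r)$, where $t\to\infty$. Here $O(1)$ terms depend only on $m$ and $d$. For uplink powers $q=(q_k)$, put
$$F(q)=\log\Big|I+\sum_kq_kH_k^\dagger H_k\Big|.$$

All minors of the Cauchy matrix $(1/(k+r))$ are nonzero. Expand the determinant by the Cauchy–Binet formula and keep its largest term. With $q_{(1)}\ge\dots\ge q_{(m)}$ denoting the sorted powers, we get, uniformly in $q$,
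$$F(q)=\sum_r\big[\log q_{(r)}+t/r\big]^++O(1)=\int_{\mathbb R}\min\{n(z),\nu(z)\}\,dz+O(1),\tag{14}$$
where
$$n(z)=\#\{k:q_k>e^{-z}\},\qquad\nu(z)=\#\{r\le m:t/r>z\}.$$
Equal powers and Proposition 2 give $C(\mathbf 1)\ge t\log m-O(1)$.

Consider a design with $\operatorname{tr}T_1=P'$. Since $G=0$, removing its AN can only increase its rates. By Proposition 2, there are uplink powers $q_{jk}$ of total at most $P'$ such that
$$R_{jk}\le F(q^j)-F(q^j-q_{jk}e_k),\qquad q^j_k=\sum_{l\le j}q_{lk},$$
where $e_k$ is the $k$th unit vector. Let $n_j(z)$ be the counting function of $q^j$, with $n_0=0$.

Removing $q_{jk}$ lowers the integrand in (14) by one exactly when two conditions hold: user $k$ is counted in $n_j(z)$ but not in $n_{j-1}(z)$, and $n_j(z)\le\nu(z)$. Summing over $k$ and $j$ gives
$$\sum_{j,k}R_{jk}\le\int_{\mathbb R}\max\{n_j(z):0\le j\le d,\ n_j(z)\le\nu(z)\}\,dz+O(1).\tag{15}$$

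Let $r_j$ be the largest value of $n_j(z)$ over those $z$ with $n_j(z)\le\nu(z)$. Since $n_j$ is nondecreasing and $\nu$ is nonincreasing, every such $z$ satisfies $n_j(z)\le r_j\le\nu(z)$. The integrand in (15) is thus at most $\max\{r_j:r_j\le\nu(z)\}$. It vanishes for $z\le-\log(1+P')$.

Relabel the distinct positive $r_j$ in increasing order, with $r_0=0$. There are at most $d$ of them, and
$$\sum_{j,k}R_{jk}\le t\sum_j\Big(1-\frac{r_{j-1}}{r_j}\Big)+m\log(1+P')+O(1).$$
Under time sharing, $\mathbb E\log(1+P')\le\log2$. Letting $t\to\infty$, the hypothesis yields
$$(1-\epsilon)\log m\le\max\sum_j\Big(1-\frac{r_{j-1}}{r_j}\Big)\le d,$$
where the maximum is over increasing sequences of at most $d$ integers in $\{1,\dots,m\}$. This is the first claim.

For the second, put $x=(\log m)/d$. The term $j=1$ equals one. By concavity of $1-e^{-s}$, the other terms sum to at most
$$d(1-e^{-x})\le\frac{\log m}{1+x/2}.$$
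If $\log m\ge1/\epsilon$, it follows that $1-2\epsilon\le1/(1+x/2)$. For $\epsilon\le1/4$, this gives $x\le8\epsilon$. ∎

**Example 2 (proof of (b)).** Take $K=\log_2(2\kappa)$, $G=0$, $P=1$, $|H_k|^2=e^{2^kt}$, and $w_k=2^{-k}$. In (1), choose $S_1=1$ and $S_k=e^{-2^{k-1}t}$ for $2\le k\le K$. Receiver $k$ gets rate at least $2^{k-1}t-\log2$, so $C(w)\ge Kt/2-\log2$.

In any stage, a layer with $Q_{jk}\le T_j/2$ has rate at most $\log2$. At most one layer is larger, and its weighted rate is at most $t+\log(1+T_1)$. Hence $L_d(w)\le d(t+2\log2)$. Let $t\to\infty$. ∎

We turn to the role of AN. Each rate in $\mathcal C$ is at most the corresponding single-receiver secrecy capacity, which is achieved without AN. So $C(\mathbf 1)\le KL^\circ$ always holds. This trivial bound cannot be improved.

**Theorem 4.** *For every $n\ge2$ and $\epsilon>0$, there is a channel with $K=n_t=n_e=n$ and single-antenna receivers for which $C(\mathbf 1)>(n-\epsilon)L^\circ$.*

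**Example 3 (proof).** Fix a small $a\in(0,1)$, and choose unit vectors $u_1,\dots,u_n$ with $u_k^\dagger u_l=a$ for $k\ne l$. Put
$$G=I,\qquad H_k=\sqrt{1+t}\,u_k^\dagger,\qquad\theta=\frac1{1+na},\qquad P=\frac n{\theta a},$$
where $t\downarrow0$.

We first bound the capacity from below. For $\Sigma=I/(1+t)$, the vector $u_k$ is matched to receiver $k$, and $\Sigma^{-1}+B=\frac{(1+t)^2}tI$. The matrix $X=\Sigma^{-1}-\theta\sum_ku_ku_k^\dagger$ satisfies $X\succeq\theta aI$, so $\operatorname{tr}X^{-1}\le P$. Adding the terms $\theta u_ku_k^\dagger$ one at a time gives a path from $X$ to $\Sigma^{-1}$. By Lemma 2 and concavity of $\psi$,
$$C(\mathbf 1)\ge\psi(\Sigma^{-1})-\psi(X)\ge\frac{n\theta t}{(1+t)^2}.\tag{16}$$

Now consider one stage without AN, with layer covariances $Q_k$. Put $q_k=u_k^\dagger Q_ku_k$ and $\iota_k=\sum_{l\ne k}u_k^\dagger Q_lu_k$. Its sum-rate is
$$\Theta_t=\sum_k\log\Big(1+\frac{(1+t)q_k}{1+(1+t)\iota_k}\Big)-\log\Big|I+\sum_kQ_k\Big|.$$
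Each ratio exceeds its value at $t=0$ by a factor of at most $1+t$. Therefore
$$\Theta_t\le\Theta_0+t\sum_k\min\{1,q_k\}.\tag{17}$$

For independent Gaussian layers $x_k$, taken in any order,
$$\Theta_0=\sum_k\big[I(x_k;u_k^\dagger y_e)-I(x_k;y_e\mid\text{earlier layers})\big].$$
Every bracket is nonpositive, so $\Theta_0\le0$. Suppose that $\Theta_0=0$. Placing layer $k$ last gives
$$|I+Q_k|=1+\frac{q_k}{1+\iota_k}.$$
But $|I+Q_k|\ge1+\operatorname{tr}Q_k\ge1+q_k$. Hence $Q_k=q_ku_ku_k^\dagger$ and $q_k\iota_k=0$ for every $k$. Then $\iota_k=a^2\sum_{l\ne k}q_l$, so at most one $q_k$ is positive.

The set of covariances with $\sum_k\operatorname{tr}Q_k\le P/a$ and with at least two $q_k\ge a$ is compact. On this set, $\Theta_0$ is bounded above by a negative constant. By (17), for all small $t$ we therefore have
$$\Theta_t\le t(1+na)\quad\text{whenever}\quad\sum_k\operatorname{tr}Q_k\le P/a.$$
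By Markov's inequality, larger powers occupy at most a fraction $a$ of the time, and $\Theta_t\le nt$ always holds. Thus $L^\circ\le t(1+2na)$.

Compare this with (16). Letting $t\downarrow0$ and then $a\downarrow0$ proves the theorem. ∎

*Remark 2.* On the same channels, Corollary 2 shows that linear precoding with AN loses a factor of only $O(\log n)$. AN thus multiplies the best linear secrecy sum-rate by $\Omega(n/\log n)$, even though the eavesdropper's channel is known exactly.

## VI. Conclusions

The $K$ successive encoders that achieve the secrecy capacity region can be replaced by logarithmically many linear stages with AN. With time sharing, and for a bounded weight ratio, the loss in WSR is an arbitrarily small fixed fraction, whatever the eavesdropper. For the secrecy sum capacity, the worst-case depth within this class of encoders is $\Theta(\log n_t)$ at any fixed accuracy. With a single stage, AN reduces the worst-case loss factor from linear to logarithmic in $n_t$.

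Three questions remain open. The exponent of $\epsilon$ in Theorem 1 has not been optimized, while Theorems 2 and 3 identify the order $\epsilon^{-1}\log K$ when an additive loss is tolerated. The construction is not shown to be efficient, because it relies on the paving theorem. Finally, when both $m$ and $\kappa$ grow, the worst-case depth is only located between the orders $\log m+\log\kappa$ and $\log m\,\log\kappa$.

## Appendix: Proof of Lemma 1

Let $J_k(S)=\nabla f_k(S)=(I+A_kS)^{-1}A_k$, and let $J_e(S)=G^\dagger(I+GSG^\dagger)^{-1}G$.

The feasible set of (1) is convex, so a maximizer also maximizes the linearization of the objective at that point. Hence there are $\mu\ge0$ and $M_k\succeq0$ with $M_kQ_k=0$ such that the gradient with respect to $Q_k$ equals $\mu I-w_kM_k$. Put
$$\Phi_k=J_k(S_k)+M_k,\qquad\Phi_k'=J_k(S_{k+1})+M_k\succeq\Phi_k.$$
The first gradient condition, and the differences of consecutive conditions, read
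$$w_1\big(\Phi_1-J_e(S_1)\big)=\mu I,\qquad w_{k+1}\big(\Phi_{k+1}-J_e(S_{k+1})\big)=w_k\big(\Phi_k'-J_e(S_{k+1})\big).\tag{18}$$

The identity $J_k(S)-J_k(S+Q)=J_k(S)QJ_k(S+Q)$, the determinant identity, and $M_kQ_k=0$ give
$$\Phi_k'-\Phi_k=\Phi_k'Q_k\Phi_k,\qquad f_k(S_k)-f_k(S_{k+1})=\log|I+\Phi_k'Q_k|.\tag{19}$$
In particular, $(I+Q_k\Phi_k')(I-Q_k\Phi_k)=I$ and $\Phi_k'=\Phi_k(I-Q_k\Phi_k)^{-1}$. The same relations hold with $f_e$, $J_e(S_k)$, and $J_e(S_{k+1})$ in place of $f_k$, $\Phi_k$, and $\Phi_k'$.

If $\mu=0$, induction with (18) gives $\Phi_k'=J_e(S_{k+1})$ for all $k$. Every bracket in (1) then vanishes, contrary to assumption. Thus $\mu>0$ and $\Phi_1\succ J_e(S_1)$.

For $S\succeq0$ and Hermitian $\Sigma$ with $S+\Sigma\succ0$, a Schur complement gives
$$(S+\Sigma)^{-1}\succ J_e(S)\iff G\Sigma G^\dagger\prec I.\tag{20}$$

Suppose inductively that $\Phi_k\succ J_e(S_k)$, and define $\Sigma_k=\Phi_k^{-1}-S_k$. By (19), $\Phi_k'=(S_{k+1}+\Sigma_k)^{-1}$. Applying (20) twice gives $G\Sigma_kG^\dagger\prec I$ and $\Phi_k'\succ J_e(S_{k+1})$.

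For $k<K$, (18) now implies $\Phi_{k+1}\succeq\Phi_k'$, with equality if $w_{k+1}=w_k$. This continues the induction. It also gives $\Sigma_{k+1}\preceq\Sigma_k$, with equality for equal weights. Finally, $\Sigma_K=\Phi_K'^{-1}\succ0$, and (5) follows from (19).

To prove (6), note that $W_k=\Phi_k'Q_k\Phi_k=J_k(S_{k+1})Q_k\Phi_k$. Therefore
$$(I+A_kS_{k+1})W_k=A_kQ_k\Phi_k=A_k(S_{k+1}+\Sigma_k)W_k,$$
which gives $W_k=A_k\Sigma_kW_k$. Moreover,
$$\operatorname{tr}\Sigma_kW_k\le\operatorname{tr}\Phi_k'^{-1}W_k=\operatorname{tr}Q_kJ_k(S_k)\le\operatorname{tr}A_kQ_k.\qquad∎$$

## References

[1] A. D. Wyner, "The wire-tap channel," *Bell Syst. Tech. J.*, vol. 54, no. 8, 1975.

[2] E. Ekrem and S. Ulukus, "The secrecy capacity region of the Gaussian MIMO multi-receiver wiretap channel," *IEEE Trans. Inf. Theory*, vol. 57, no. 4, 2011. Section numbers refer to arXiv:0903.3096.

[3] M. H. M. Costa, "Writing on dirty paper," *IEEE Trans. Inf. Theory*, vol. 29, no. 3, 1983.

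[4] Y. Qi, M. Vaezi, and H. V. Poor, "$K$-receiver wiretap channel: Optimal encoding order and signaling design," arXiv:2206.00717.

[5] D. Park, "Secrecy sum rates of MIMO multi-receiver wiretap channels," *IEEE Commun. Lett.*, vol. 20, 2016.

[6] N. Jindal and A. Goldsmith, "Dirty-paper coding versus TDMA for MIMO broadcast channels," *IEEE Trans. Inf. Theory*, vol. 51, no. 5, 2005.

[7] J. Lee and N. Jindal, "High SNR analysis for MIMO broadcast channels: Dirty paper coding versus linear precoding," *IEEE Trans. Inf. Theory*, vol. 53, no. 12, 2007.

[8] M. Sharif and B. Hassibi, "A comparison of time-sharing, DPC, and beamforming for MIMO broadcast channels with many users," *IEEE Trans. Commun.*, vol. 55, no. 1, 2007.

[9] S. K. Mohammed and E. G. Larsson, "Improving the performance of the zero-forcing multiuser MISO downlink precoder through user grouping," arXiv:1411.7529.

[10] S. Zarei, W. Gerstacker, and R. Schober, "Low-complexity hybrid linear/Tomlinson-Harashima precoding for downlink large-scale MU-MIMO systems," arXiv:1604.08729.

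[11] S. Hu and F. Rusek, "A generalized zero-forcing precoder with successive dirty-paper coding in MISO broadcast channels," arXiv:1703.03174.

[12] S. Goel and R. Negi, "Guaranteeing secrecy using artificial noise," *IEEE Trans. Wireless Commun.*, vol. 7, no. 6, 2008.

[13] A. Khisti and G. W. Wornell, "Secure transmission with multiple antennas II: The MIMOME wiretap channel," *IEEE Trans. Inf. Theory*, vol. 56, no. 11, 2010.

[14] F. Oggier and B. Hassibi, "The secrecy capacity of the MIMO wiretap channel," *IEEE Trans. Inf. Theory*, vol. 57, no. 8, 2011.

[15] H. Weingarten, Y. Steinberg, and S. Shamai, "The capacity region of the Gaussian multiple-input multiple-output broadcast channel," *IEEE Trans. Inf. Theory*, vol. 52, no. 9, 2006.

[16] A. W. Marcus, D. A. Spielman, and N. Srivastava, "Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem," *Ann. of Math.*, vol. 182, no. 1, 2015.

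[17] J. Batson, D. A. Spielman, and N. Srivastava, "Twice-Ramanujan sparsifiers," *SIAM J. Comput.*, vol. 41, no. 6, 2012.

[18] Y. T. Lee and H. Sun, "Constructing linear-sized spectral sparsification in almost-linear time," in *Proc. IEEE FOCS*, 2015.

[19] S. A. Goreinov, E. E. Tyrtyshnikov, and N. L. Zamarashkin, "A theory of pseudoskeleton approximations," *Linear Algebra Appl.*, vol. 261, 1997.

[20] S. Vishwanath, N. Jindal, and A. Goldsmith, "Duality, achievable rates, and sum-rate capacity of Gaussian MIMO broadcast channels," *IEEE Trans. Inf. Theory*, vol. 49, no. 10, 2003.

[21] A. Liu, Y. Liu, H. Xiang, and W. Luo, "Duality, polite water-filling, and optimization for MIMO B-MAC interference networks and iTree networks," arXiv:1004.2484.
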